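# Iterative Residual Peeling: Recovering Sparse Overlapping Topics of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the topics underlying a document collection can be recovered in the model-free framework of Ando and Lee (2001), where the observed similarities differ from the true ones by an arbitrary matrix of spectral norm at most $\epsilon$. We assume that each document has at most $s$ topics, each with relevance between $s^{-1/2}$ and 1, and that two topics share at most an $s^{-O(1)}$ fraction of the larger one's documents. Topics may be nested, and no document need be single-topic. Given $s$ and $\epsilon$, a polynomial-time algorithm recovers, to 99% accuracy, every topic with at least $s^{O(1)}\epsilon$ documents. A variant misassigns at most $4^s s^{O(1)}\epsilon^2/n_t$ documents for a topic of size $n_t$, which is optimal up to a constant factor for fixed $s$. Neither bound involves the number of topics or the sizes of the other topics.

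## 1 Introduction

**Background** Latent Semantic Indexing (LSI; Deerwester et al., 1990) projects document vectors onto their leading singular directions, in the hope that the projected vectors reflect the documents' topics. Ando and Lee (2001) analyzed this hope without a generative model. They measure the quality of a term-document matrix by its *input error*, the spectral distance between observed and true similarities. Their guarantee for LSI weakens as topic sizes become less uniform, and they argue that Iterative Residual Rescaling (IRR; Ando, 2000) helps by restoring the influence of minority topics.

Their framework lets a document have several topics, but their results do not say whether such a collection's topics can be found. The subspace bound does not identify individual topics. The bound relating singular values to topic sizes carries a *mingling* term, which can exceed the sizes themselves when documents have two topics each. Later algorithms for adversarial spectral error need single-topic documents: either all documents must be single-topic, or each topic must have many nearly single-topic ones.

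**Contributions** We show that overlapping topics can be recovered under adversarial input error without single-topic documents. We need two deterministic conditions. Documents must have few topics, each of substantial relevance, and any two topics must overlap little relative to the larger one. Under these conditions:

- Each topic is recovered with an error determined by its own size, the input error, and the sparsity parameter $s$. For a given input error, non-uniformity costs nothing.
- For fixed $s$, the number of misassigned documents is optimal up to a constant factor.
- The permitted overlap must shrink at least as fast as $1/s$, so our inverse-polynomial requirement has the right form.

Like IRR, our algorithm looks for minority topics in a residual. We call it *Iterative Residual Peeling* (IRP). Its output is a table of relevance scores rather than a projection.

**Notational conventions** We write $|x|$ for the Euclidean length of a vector or the size of a set, and $\|X\|$ for the spectral norm. The entrywise product is $X\circ Y$, and the entrywise absolute value is $\mathrm{abs}(x)$. Restrictions to sets of documents are written $x_I$ and $X_{I,J}$. The number of documents is $n$.

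## 2 Analyzing topic recovery

### 2.1 Topic-based similarities

Following Ando and Lee, let $\mathrm{rel}(t,d)$ be the relevance of document $d$ to topic $t$, normalized so that $\sum_t \mathrm{rel}(t,d)^2=1$. Collect the scores of topic $t$ in a vector $r_t\in\mathbb R^n$. The true similarity matrix is
$$S=\sum_t r_tr_t^T .$$
For a term-document matrix $D$, put $G=D^TD$. The input error is $\|G-S\|$.

Let $C_t$ be the support of $r_t$, assumed nonempty, and let $n_t=|C_t|$. The *dominance* of $t$ is $|r_t|$. The *mingling* is $\big(\sum_{t\ne u}\langle r_t,r_u\rangle^2\big)^{1/2}$.

### 2.2 Sparse overlapping topics

Fix an integer $s\ge2$ and put $\gamma=s^{-1/2}$. A family of vectors in $\mathbb R^n$ is **$s$-sparse** if every entry lies in $\{0\}\cup[\gamma,1]$ and every document lies in at most $s$ of the supports. For normalized scores, the first requirement implies the second. The basic example is a collection in which each document has at most $s$ labels and is equally relevant to all of them.

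We do not otherwise use the normalization, so 0/1 membership vectors are covered too. In an $s$-sparse family, $n_t/s\le|r_t|^2\le n_t$.

Two topics **overlap by at most $\delta$** if
$$|C_t\cap C_u|\le\delta\max(n_t,n_u).$$
Because the maximum appears here, a small topic may lie entirely inside a much larger one.

### 2.3 Non-uniformity and recovery

Our main result follows. Its proof, and that of Theorem 2.3, are in the appendix.

**Theorem 2.1.** *There is an absolute constant $a$ with the following property. Let $\epsilon>0$. Let $(r_t)$ be an $s$-sparse family in which any two distinct topics, each with more than $\epsilon$ documents, overlap by at most $s^{-a}$. Let $G$ be any symmetric matrix with $\|G-S\|\le\epsilon$.*

*Given $G$, $s$, $\epsilon$ and a choice of $\theta\in\{1/4,1/2\}$, IRP returns an $s$-sparse family of vectors $\hat r_t$ corresponding to distinct topics. Set $\hat r_t=0$ for the remaining topics. Then, for every topic $t$,*
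$$|\hat r_t-r_t|\le
\begin{cases}
s^a\,\epsilon^{3/4}\,n_t^{-1/4} & \text{if }\theta=1/4,\\[2pt]
2^s s^a\,\epsilon\,n_t^{-1/2} & \text{if }\theta=1/2.
\end{cases}$$
*The algorithm is deterministic, and its running time is polynomial in $n$, $s$ and $\log(2+1/\epsilon)$.*

The number of topics is not an input. No eigenvalue gap is assumed, and the $r_t$ may be linearly dependent. Topics too small to be recovered may be present in any number.

Call a document *misassigned* for $t$ if it lies in exactly one of the supports of $r_t$ and $\hat r_t$. Each such document contributes at least $1/s$ to $|\hat r_t-r_t|^2$, which gives the next statement.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, the number of documents misassigned for $t$ is at most*
$$s^{2a+1}(\epsilon/n_t)^{3/2}\,n_t\quad(\theta=1/4),\qquad\qquad 4^s s^{2a+1}\epsilon^2/n_t\quad(\theta=1/2).$$

The first bound is below $n_t/100$ once $n_t\ge s^{O(1)}\epsilon$. The second shows that $C_t$ is found exactly once $n_t>4^ss^{2a+1}\epsilon^2$.

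Suppose that every topic passes this second threshold, and represent document $d$ by $(\hat r_t(d))_t$. Two documents then have positive cosine exactly when they share a topic. Ando and Lee's kappa average precision therefore attains its maximum value of 1. If documents are equally relevant to their topics, the supports also determine $S$ exactly.

The next theorem shows what cannot be improved.

**Theorem 2.3.**

*(i) Let $N\ge\epsilon$ be an integer. There are two collections of single-topic documents, each with two topics of size $N$, and one matrix $D$ with input error at most $\epsilon$ for both, such that the following holds. Any output as in Theorem 2.1 misassigns at least $\lfloor\epsilon^2/(16N)\rfloor$ documents for some topic of one of the collections.*

*(ii) If $s-1$ is a prime power, there are two different normalized $s$-sparse families with the same $S$, with arbitrarily large topics, and with all overlaps equal to $1/s$.*

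### 2.4 Related work: provable recovery of topics

The analyses of LSI by Papadimitriou et al. (2000) and Azar et al. (2001) use generative models. Kumar and Kannan (2010) and Awasthi and Sheffet (2012) cluster points under deterministic spectral error. Each point has one label, and the required separation grows with the number $k$ of clusters.

The closest earlier work is that of Sinop (2016). He recovers each part of a partition from a spectral approximation to its subspace, with no dependence on $k$ or on the part sizes. We follow his plan of finding, improving and reconciling estimates. Our Lemma A.3 is his matching step with capacity $s$ per document. His analysis uses the orthogonality of disjoint indicator vectors, whereas our $r_t$ need not even be independent.

Mixed memberships under spectral error are treated by Bhattacharyya and Kannan (2020) and by Bhattacharyya, Kannan and Kumar (2023). Both need many nearly pure documents for every topic, and the error they tolerate decreases polynomially with $k$. They allow correlated topic vectors and arbitrarily small mixing weights, which we do not. Separable factorization (Arora, Ge, Kannan and Moitra, 2012) needs a similar purity condition.

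Other methods avoid purity by assuming random memberships (Anandkumar et al., 2014; Arora, Ge and Moitra, 2014; Agarwal et al., 2017; Chen et al., 2022). Arora, Ge, Sachdeva and Schoenebeck (2012) allow worst-case overlapping communities with few memberships per vertex. They impose conditions on the edges at each individual vertex, which a spectral bound does not supply. Without noise and with two labels per document, our problem is essentially the reconstruction of a graph from its line graph (Whitney, 1932).

We take the use of common neighbors of a few seeds from the dictionary-learning papers of Arora, Ge and Moitra and of Agarwal et al. Removing large clusters to expose small ones follows Ailon, Chen and Xu (2013). Lemma A.4 combines the classical factorization bound for Schur multipliers with a random coloring in the spirit of Alon, Yuster and Zwick (1995).

To our knowledge, Theorem 2.1 is the first guarantee independent of $k$ for non-random overlapping topics, without pure documents, under adversarial spectral error.

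## 3 IRP: Peeling overlapping topics

### 3.1 The difficulty

To see a topic of size $m$ inside a much larger topic, we must know the larger topic's scores on those $m$ documents. Small relative error for the large topic is not enough. But the large topic's estimate is itself disturbed by the small topics that we have not yet found.

IRP resolves this by lowering $m$ gradually and re-estimating the known topics in every round. Three observations keep errors from accumulating.

1. The error left by a much larger topic is small on every $m\times m$ submatrix, even when its spectral norm exceeds $m$.
2. Membership is discrete, so thresholding removes interference that is small in every entry.
3. We can mask out all pairs of documents that share an interfering topic. This enlarges the input error by a factor of at most $2^s$, however many topics are masked.

### 3.2 The algorithm

Let $K\le L$ be sufficiently large powers of $s$, chosen in Section A.2. Put $c=(4s^2)^{-6}/4$. Put $\Gamma=1$ if $\theta=1/4$, and $\Gamma=2^s$ if $\theta=1/2$. At scale $m$, define
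$$w(N)=\sqrt m\,(m/N)^\theta,\qquad M=Lm,\qquad \rho=K\,w(M).$$

For a set $C$, the vector $\mathrm{clip}_C(z)$ equals $\min(1,\max(\gamma,z(d)))$ on $C$ and zero elsewhere. To *prune* a family of sets is to shrink them, using Lemma A.3, until each document lies in at most $s$ of them. The budgets for pruning are the error bounds proved in the appendix.

```
IRP(G, s, ε, θ):
    list := empty;  m := n
    while ρ² ≥ (s+1)Γε:
        DISCOVER     /* find all topics with at least m documents */
        REASSIGN     /* correct their supports */
        RESCORE      /* correct their relevance scores */
        m := m/2
    return list
```

*Figure 1: High-level pseudocode for IRP.*

**Discover.** Keep only the estimates $y$ with $|y|^2\ge M$, and let $Y$ have them as its columns. Find a matrix $Q$, and a symmetric matrix $H$ with entries in $[0,s]$ and row sums at most $4s^2M$, such that
$$\|Q\|\le3\sqrt s\,\rho,\qquad \|G-YY^T-H-QY^T-YQ^T\|\le 9s\rho^2. \tag{1}$$

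Call $d$ a *neighbor* of $j$ if $H[d,j]\ge\gamma^2/2$. For each 6-tuple of documents, with repetitions allowed, let $I$ be their set of common neighbors and let $N=|I|$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $H_{I,I}$, with $\lambda_2=0$ if $N=1$. Reject the tuple unless
$$N\ge cm\quad\text{and}\quad\lambda_1-\lambda_2\ge cN. \tag{2}$$

Let $x$ be the top unit eigenvector, extended by zeros. Put $z=\mathrm{abs}(Hx)/\sqrt{\lambda_1}$ and $C=\{d:z(d)\ge\gamma/2\}$. Accept $C$ if $|C|\le N/c$.

Keep a maximal family of accepted sets whose pairwise intersections are smaller than $c^2m/4$. Prune this family, and add the corresponding vectors $\mathrm{clip}_C(z)$ to the list.

**Reassign.** Let $Y$ now hold the enlarged list. For each member $y_t$, compute
$$z_t=y_t+(G-YY^T)\,y_t/|y_t|^2 .$$
If $w(|\mathrm{supp}\,y_t|)\le\rho$, put $\hat C_t=\{d:z_t(d)\ge\gamma/2\}$. Otherwise put $\hat C_t=\mathrm{supp}\,y_t$. Prune these sets, and let $Y'$ have columns $y'_t=\mathrm{clip}_{\hat C_t}(y_t)$.

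**Rescore.** For each $t$ with $|\hat C_t|>Km/4$, define a 0/1 matrix $\Theta$ on $\hat C_t\times\hat C_t$.

- If $\theta=1/4$, all entries are 1.
- If $\theta=1/2$, then $\Theta[d,d']=0$ exactly when $d$ and $d'$ both lie in some $\hat C_u$ with $u\ne t$ and $|\hat C_u|\le L|\hat C_t|$.

Let $(\lambda,x)$ be the top eigenpair of
$$B_t=y'_t{y'_t}^T+\Theta\circ(G-Y'Y'^T),$$
with all matrices restricted to $\hat C_t\times\hat C_t$. The new list consists of the vectors $\mathrm{clip}_{\hat C_t}(\sqrt\lambda\,\mathrm{abs}(x))$.

### 3.3 Running time

There are $O(\log(2+n/\epsilon))$ rounds. Each solves one semidefinite program, two flow problems and polynomially many eigenvalue problems. We describe these steps in exact arithmetic. The analysis is unchanged if the bounds in (1) are met only within a factor of two, so an approximate semidefinite solver suffices.

## 4 Structured and random collections

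### 4.1 Crossed and nested topics

Arrange $N^2$ documents in a square grid, with one topic for each row and one for each column. Every document has two topics of relevance $1/\sqrt2$, so none is nearly pure. The $r_t$ are linearly dependent. The mingling is $N/\sqrt2$, which exceeds the squared dominance $N/2$ of every topic.

The overlaps, however, are at most $1/N$. For large $N$, IRP recovers every row and column to 99% accuracy under any input error below a small constant times $N$. This remains true if we add a topic containing all $N^2$ documents and renormalize, although that topic is $N$ times larger than the others.

### 4.2 Planted overlapping communities

Theorem 2.1 applies to any symmetric $G$, so it also covers random graphs.

**Corollary 4.1.** *Let $(r_t)$ be a normalized $s$-sparse family with overlaps at most $s^{-a}$. Let $p>0$ and $q\ge0$ be known, with $p+q\le1$. Join each pair $d\ne d'$ independently with probability $q+p\,S[d,d']$. With probability tending to 1 as $n\to\infty$, IRP misassigns $O(4^ss^{2a+1}n/(p^2n_t))$ vertices for every community $t$ simultaneously.*

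*Proof.* Let $A$ be the adjacency matrix. Give $G$ unit diagonal and off-diagonal entries $(A[d,d']-q)/p$. Then $G-S=(A-\mathbb EA)/p$. This matrix has norm $O(\sqrt n/p)$ with probability tending to 1, by the standard bound for symmetric matrices with independent, bounded, centered entries (Vershynin, 2018, Section 4.4). Apply Corollary 2.2. ∎

For fixed $s$ and $p$, all communities larger than a constant times $\sqrt n$ are thus found to 99% accuracy. This is the best order known for polynomial-time recovery of even one planted clique (Alon, Krivelevich and Sudakov, 1998).

## 5 Conclusion

For sparse topics with small pairwise overlaps, a bound on the input error suffices to recover every topic that is large enough relative to it. The number of topics and the imbalance among them do not enter the guarantee, and the misassignment rate is optimal for fixed $s$.

Several limitations remain. The constants are large, and we have not tested IRP on text. The input error is a global quantity, so a poorly modeled major topic can inflate it. Correlations between topics, and relevance scores below $s^{-1/2}$, must be counted as part of that error. Finally, we do not know whether the factor $2^s$ in the optimal-rate bound can be made polynomial.

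## A Appendix

We use the following standard perturbation results, due to Weyl and to Davis and Kahan (1970). Part (c) follows from (a) and (b).

**Theorem A.1.** *Let $B$ be symmetric, with top eigenvalue $\lambda$ and top unit eigenvector $x$.*

*(a) A symmetric perturbation of norm $e$ moves each ordered eigenvalue by at most $e$.*

*(b) Suppose $|x^*|=1$ and $|Bx^*-\alpha x^*|\le e$, and every eigenvalue other than the top one is at distance at least $g$ from $\alpha$. Then $\min_\pm|\pm x-x^*|\le\sqrt2\,e/g$.*

*(c) If $\|B-vv^T\|\le e\le|v|^2/4$, then $\min_\pm|\pm\sqrt\lambda\,x-v|\le3e/|v|$.*

### A.1 Three lemmas

**Lemma A.2.** *Suppose each document lies in the supports of at most $q$ of the vectors $f_u$, and of at most $q$ of the vectors $g_u$. Then the matrix with columns $f_u$ has norm at most $\sqrt q\max_u|f_u|$. Moreover, for every 0/1 matrix $\Theta$,*
$$\Big\|\Theta\circ\sum_u f_ug_u^T\Big\|\le q\max_u|f_u||g_u| .$$

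*Proof.* For a unit vector $x$, we have $\sum_u|x_{\mathrm{supp}f_u}|^2\le q$. Hence $\sum_u\langle x,f_u\rangle^2\le q\max_u|f_u|^2$. For unit vectors $x$ and $y$, the bilinear form of the displayed matrix is at most $\sum_u|f_u||g_u|\,|x_{\mathrm{supp}f_u}|\,|y_{\mathrm{supp}\,g_u}|$. Now apply Cauchy–Schwarz. ∎

**Lemma A.3 (pruning).** *Suppose we are given sets $\hat C_t$ for distinct topics, and budgets $b_t\ge|\hat C_t\triangle C_t|$. In polynomial time we can shrink the sets so that each document lies in at most $s$ of them and $|\hat C_t\triangle C_t|\le2b_t$.*

*Proof.* Seek subsets that lose at most $\lfloor b_t\rfloor$ documents each and use each document at most $s$ times. This is a bipartite flow problem with integral capacities. The sets $\hat C_t\cap C_t$ show that it is feasible. ∎

**Lemma A.4 (masking).** *Consider any family of sets in which each document lies at most $s$ times. Let $\Theta[d,d']=0$ if some set contains both $d$ and $d'$, and $\Theta[d,d']=1$ otherwise. Then $\|\Theta\circ E\|\le2^s\|E\|$ for every $E$.*

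*Proof.* Color the sets red or blue, independently and uniformly. If $d$ lies in $k_d$ sets, let $f(d)=2^{k_d}$ when all of them are red, and $f(d)=0$ otherwise. Define $g$ in the same way using blue. Then $\Theta=\mathbb E\,fg^T$, and $\mathbb Ef(d)^2=\mathbb Eg(d)^2\le2^s$. For unit vectors $x$ and $y$,
$$x^T(\Theta\circ E)y=\mathbb E\,(f\circ x)^TE(g\circ y)\le\|E\|\sqrt{\mathbb E|f\circ x|^2\;\mathbb E|g\circ y|^2}\le2^s\|E\| .\qquad∎$$

### A.2 Proof of Theorem 2.1: the invariant

First discard the topics with $n_t\le\epsilon$. The estimate zero satisfies the theorem for them. By Lemma A.2, their total contribution to $S$ has norm at most $s\epsilon$. From now on $S$ is the sum over the remaining topics, so in every executed round
$$\Gamma\|G-S\|\le\rho^2. \tag{3}$$

**Notational conventions** In Sections A.2–A.5, the symbols $O(\cdot)$ and $\Omega(\cdot)$ hide factors that are polynomial in $s$ and **independent of $K$ and $L$**. The symbol $o(1)$ denotes a quantity bounded by $(sK)^{c_1}L^{-c_2}$, for absolute constants $c_1,c_2>0$.

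We first take $K$ to be a power of $s$ large enough for the end of Section A.5. We then take $L$ to be a power of $s$ so large that each $o(1)$ below is smaller than the inverse polynomial in $s$ with which it is compared. Finally, we take $a$ so large that $s^a\ge L^2$ and $s^a\ge KL(s+1)$. Overlaps are then at most $L^{-2}$.

Since $\rho^2=K^2L^{-2\theta}m$, we have
$$m/L\le\rho^2=o(m).$$
Note also that $w(N)$ decreases with $N$, while $w(N)\sqrt N$ does not decrease.

**Invariant at scale $m$.** The list is $s$-sparse, and its members $y_t$ correspond to distinct topics. With $y_t=0$ for the other topics, every $t$ satisfies
$$|y_t-r_t|\le\min\{K\,w(n_t),\,|r_t|\}. \tag{4}$$

The empty list satisfies the invariant at $m=n$. Sections A.3–A.5 show that one round replaces $K$ by $K/2$ in (4). Halving $m$ reduces $w$ by a factor of at most two, so the invariant is preserved.

When the loop stops, $m\le L\rho^2<L(s+1)\Gamma\epsilon$. Then (4) gives
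$$|y_t-r_t|\le K\big(L(s+1)\Gamma\epsilon\big)^{1/2+\theta}n_t^{-\theta},$$
which implies both bounds of the theorem. It remains to analyze one round.

### A.3 The Discover step

Call $t$ *retained* if $|y_t|^2\ge M$. By (4), a retained topic has $|y_t|\le2\sqrt{n_t}$. Hence $n_t\ge M/4$ and $|y_t-r_t|\le2\rho$.

An unretained topic has $n_t\le4sM$. Indeed, if $n_t\ge M$, then $\gamma\sqrt{n_t}\le|r_t|\le\sqrt M+\rho\le2\sqrt M$. Distinct unretained topics therefore satisfy
$$|C_t\cap C_u|\le4sM/L^2=O(\rho^2). \tag{5}$$

**The residual is locally accurate.** Let $S'$ be the sum of $r_tr_t^T$ over unretained topics. Its entries lie in $[0,s]$, and its row sums are at most $4s^2M$. Let $P$ have columns $r_t-y_t$ for retained $t$. By Lemma A.2, $\|P\|\le\sqrt{8s}\,\rho$. Since
$$G-YY^T-S'-PY^T-YP^T=PP^T+(G-S),$$
the pair $(H,Q)=(S',P)$ satisfies (1).

For any solution of (1), it follows that $H-S'=Q'Y^T+YQ'^T+E'$, with $\|Q'\|=O(\rho)$ and $\|E'\|=O(\rho^2)$. Any $N$ rows of $Y$ form a matrix of norm at most $\sqrt{sN}$. Therefore
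$$\|(H-S')_{I,J}\|=O(\rho\sqrt N)\qquad\text{whenever }|I|,|J|\le N\text{ and }N\ge cm. \tag{6}$$

Fix a set $I$ of size $N\ge cm$. Consider the Gram matrix of the vectors $(r_u)_I$, for unretained $u$. Its off-diagonal entries are nonnegative, are $O(\rho^2)$ by (5), and sum to at most $s^2N$. The off-diagonal part thus has Frobenius norm $O(\rho\sqrt N)$. This Gram matrix has the same nonzero eigenvalues as $S'_{I,I}$. By (6) and Theorem A.1(a),
$$\lambda_1,\lambda_2\text{ are within }O(\rho\sqrt N)=o(N)\text{ of the two largest values of }|(r_u)_I|^2, \tag{7}$$
where the list of values is padded with zeros if necessary.

**Every accepted set estimates a topic.** Suppose $I$ satisfies (2). Let $t$ be an unretained topic maximizing $\nu=|(r_t)_I|$. By (7), $\nu^2\ge cN/2$, so $n_t\ge c^2m/2$.

Put $x^*=(r_t)_I/\nu$, extended by zeros. For unretained $u\ne t$, (5) gives $\langle r_u,x^*\rangle=O(\rho^2/\sqrt N)$. Thus every entry of $S'x^*-\nu r_t$ is $O(\rho^2/\sqrt N)$. Together with (6), this gives
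$$|(Hx^*-\nu r_t)_J|=O(\rho\sqrt N)\qquad\text{whenever }|J|\le N.$$

Take $J=I$ and apply Theorem A.1(b) with $\alpha=\nu^2$ and $g=cN/2$. Up to sign, we get $|x-x^*|=O(\rho/\sqrt N)$. We also have $\|H_{J,I}\|\le sN$ and $|\sqrt{\lambda_1}-\nu|=O(\rho)$. Since $r_t$ is nonnegative, it follows that
$$|(z-r_t)_J|=O(\rho)\qquad\text{whenever }|J|\le N. \tag{8}$$

Because $\rho^2=o(N)$, fewer than $N$ documents have $|z(d)-r_t(d)|\ge\gamma/2$. Applying (8) to those documents shows that $|C\triangle C_t|=O(\rho^2)$. An accepted $C$ is covered by $\lceil1/c\rceil$ sets of size at most $N$, so also $|(z-r_t)_C|=O(\rho)$.

**Every unretained topic with $n_t\ge m$ is found.** Let $\pi_d$ be the fraction of documents in $C_t$ of which $d$ is a neighbor. Draw six seeds independently and uniformly from $C_t$. Then $d\in I$ with probability $\pi_d^6$.

By (6), the average entry of $H$ on $C_t\times C_t$ is at least $\gamma^2-o(1)\ge3\gamma^2/4$. Entries are at most $s$, so $\pi_d$ averages at least $1/(4s^2)$ over $C_t$. Jensen's inequality gives $\mathbb E|I\cap C_t|\ge4cn_t$.

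To handle documents outside $C_t$, put $h=H\mathbf 1_{C_t}/n_t$. As $H$ is nonnegative, $\pi_d\le2s\,h(d)$. The row-sum bound then gives $\sum_d\pi_d=O(M)$. By (5) and (6), the restriction of $h$ to any set of at most $n_t$ documents outside $C_t$ has length $O(\rho)$.

Hence the $n_t$ largest values of $\pi_d$ outside $C_t$ contribute $O(\rho^2)$ to $\sum\pi_d^6$, and every other value is $O(\rho/\sqrt m)$. Since $\theta\ge1/4$,
$$\mathbb E|I\setminus C_t|=O(\rho^2)+O\big((\rho/\sqrt m)^5M\big)=O(\rho^2)+O(K^5L^{1-5\theta}m)=o(m).$$

Some 6-tuple therefore satisfies $|I\cap C_t|-4s|I\setminus C_t|\ge2cn_t$. For this tuple, $N\ge2cn_t$ and $|I\setminus C_t|\le N/(4s)$. Consequently $|(r_t)_I|^2\ge3N/(4s)$, while $|(r_u)_I|^2\le N/(4s)+O(\rho^2)$ for every other unretained $u$.

By (7), test (2) passes, and the topic identified in the previous argument is $t$. Finally $|C|\le2n_t\le N/c$, so the set is accepted.

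**The enlarged list.** Accepted sets for the same topic share at least $c^2m/4$ documents. Sets for different topics share $O(\rho^2)=o(m)$. Thus exactly one set is kept for each topic found. We prune with budgets $O(\rho^2)$.

Let $\Psi$ be the set of retained and newly found topics, and put $p_t=r_t-y_t$. The set $\Psi$ contains every topic with $n_t\ge m$. Each document lies in at most $2s$ supports of the $y_t$. For all $t\in\Psi$,
$$n_t=\Omega(m),\qquad |p_t|=O(\rho),\qquad |p_t|=O(K\,w(n_t)),\qquad |\mathrm{supp}\,y_t\,\triangle\,C_t|=O(\rho^2). \tag{9}$$
For new topics, the third bound follows from the second because $n_t\le4sM$. By the first and last bounds, the algorithm knows each $n_t$ within a factor of two.

### A.4 The Reassign step

Topics outside $\Psi$ contribute norm at most $sm$ to $S$, by Lemma A.2. The same lemma gives $\|\sum_{u\in\Psi}p_up_u^T\|=O(\rho^2)$. Using (3),
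$$G-YY^T=\sum_{u\in\Psi}(p_uy_u^T+y_up_u^T)+E'',\qquad\|E''\|=O(m).$$

Fix $t\in\Psi$ and put $\omega_u=\langle y_u,y_t\rangle/|y_t|^2$. These weights are nonnegative, and sparsity gives $\sum_u\omega_u=O(1)$. We have
$$z_t-r_t=\sum_{u\ne t}\omega_up_u+\sum_u\frac{\langle p_u,y_t\rangle}{|y_t|^2}\,y_u+\frac{E''y_t}{|y_t|^2}.$$
We bound the parts using (9).

- The last term has length $O(m/\sqrt{n_t})=O(w(n_t))$.
- Each entry of the middle sum is $O(\rho/\sqrt{n_t})=o(1)$.
- In the first sum, the terms with $n_u>Ln_t$ have total length $O(K\,w(Ln_t))=o(w(n_t))$.
- For the other $u\ne t$, the supports of $y_u$ and $y_t$ share at most $n_t/L+O(\rho^2)=o(n_t)$ documents, so $\omega_u=o(1)$. At any document, at most $3s$ of the $p_u$ are nonzero, each of magnitude at most 1. These terms therefore sum to $o(1)$ in every entry.

So $z_t-r_t$ is the sum of a vector with entries of magnitude at most $\gamma/4$ and a vector of length $O(w(n_t))$. Thresholding at $\gamma/2$ misassigns $O(w(n_t)^2)$ documents.

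The algorithm uses the thresholded set or the old support, whichever has the better guarantee up to a constant factor. After pruning with the corresponding budgets,
$$|\hat C_t\triangle C_t|=O\big(\min\{\rho^2,\,w(n_t)^2\}\big). \tag{10}$$
In particular, $|\hat C_t|$ is within a factor of two of $n_t$.

Put $r'_t=\mathrm{clip}_{\hat C_t}(r_t)$. Clipping does not increase distances, so (9) and (10) give
$$|r'_t-r_t|=O(w(n_t)),\qquad |r'_t-y'_t|=O(K\,w(n_t)). \tag{11}$$
The factor $K$ has now disappeared from the support error. The last step removes it from the scores.

### A.5 The Rescore step

A topic that receives no new estimate has $n_t\le Km/2$. For such a topic,
$$|r_t|\le\sqrt{n_t}=w(n_t)\,(n_t/m)^{1/2+\theta}\le(K/2)\,w(n_t),$$
as required.

Now let $|\hat C_t|>Km/4$, so that $n_t\ge Km/8\ge m$. Put $e=w(n_t)\sqrt{n_t}$, and note that $e\ge m$. Restrict all matrices to $\hat C_t\times\hat C_t$. Write $Z_u=r'_u{r'_u}^T-y'_u{y'_u}^T$, and let $\bar\Theta$ be the 0/1 complement of $\Theta$. Then
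$$\begin{aligned}B_t-r'_t{r'_t}^T={}&\Theta\circ(G-S)+\Theta\circ\sum_{u\notin\Psi}r_ur_u^T+\Theta\circ\sum_{u\in\Psi}\big(r_ur_u^T-r'_u{r'_u}^T\big)\\&+\Theta\circ\sum_{u\in\Psi\setminus\{t\}}Z_u\;-\;\bar\Theta\circ Z_t .\end{aligned}$$
We show that each of the five terms has norm $O(e)$. For differences, we use the identity $ff^T-gg^T=(f-g)f^T+g(f-g)^T$ and apply Lemma A.2 to the restricted vectors.

*First term.* Its norm is at most $\Gamma\|G-S\|\le\rho^2\le m$, by (3). When $\theta=1/2$, this uses Lemma A.4.

*Second term.* Its norm is at most $sm$.

*Third term.* By (11), its norm is $O\big(\max_u w(n_u)\sqrt{\min(n_u,n_t)}\big)$. This is $O(e)$, because $w(N)$ decreases and $w(N)\sqrt N$ does not.

*Fourth term.* The topics with $|\hat C_u|>L|\hat C_t|$ have $n_u\ge Ln_t/4$. By (11), they contribute $O(KL^{-\theta}e)=o(e)$. Every other $u\ne t$ has $n_u\le4Ln_t$, so (10) gives
$$|\hat C_u\cap\hat C_t|\le4n_t/L+O(\rho^2)=o(n_t). \tag{12}$$
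If $\theta=1/2$, these other topics contribute nothing, since $Z_u$ is supported on $\hat C_u\times\hat C_u$, where $\Theta$ vanishes. If $\theta=1/4$, they contribute
$$O\Big(\max_u K\,w(n_u)\,|\hat C_u\cap\hat C_t|^{1/2}\Big)=O\Big(Km^{3/4}\max_u|\hat C_u\cap\hat C_t|^{1/4}\Big)=o(e).$$
Here we used $|\hat C_u\cap\hat C_t|\le2n_u$, and then (12).

*Fifth term.* It is zero if $\theta=1/4$. If $\theta=1/2$, then (12) and sparsity show that each row and column of $\bar\Theta$ contains $o(n_t)$ ones. The entries of $r'_t$ and $y'_t$ are at most 1. The Frobenius norm of this term is therefore at most $2|r'_t-y'_t|\sqrt{o(n_t)}$, which is $o(e)$ by (11).

We have shown that $\|B_t-r'_t{r'_t}^T\|=O(e)$. Moreover,
$$e/n_t=(m/n_t)^{1/2+\theta}\le(8/K)^{3/4},$$
so Theorem A.1(c) applies when $K$ is large. Taking absolute values and clipping cannot increase the distance to $r'_t$. By (11), the new estimate lies within $O(w(n_t))$ of $r_t$, and this distance is also $O(K^{-3/4})\,|r_t|$.

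The implied factors are polynomial in $s$ and do not depend on $K$. Taking $K$ to be a sufficiently large power of $s$ makes the distance at most $\min\{(K/2)\,w(n_t),\,|r_t|\}$. The new list is $s$-sparse, because its supports were pruned and its entries clipped. This preserves the invariant and proves Theorem 2.1. ∎

### A.6 Proof of Theorem 2.3

(i) Let $b=\lfloor\epsilon^2/(16N)\rfloor\le N/16$. We may assume $b\ge1$. Let $r_1,r_2$ be the indicators of two disjoint sets of size $N$. Obtain $r'_1,r'_2$ by exchanging $b$ documents of one set with $b$ of the other. With $p=r'_1-r_1=r_2-r'_2$, the two similarity matrices differ by
$$p\,(r'_1-r'_2)^T+(r_1-r_2)\,p^T .$$
This has norm at most $2\sqrt{2b}\sqrt{2N}\le\epsilon$. So the matrix $D$ with rows $r_1^T$ and $r_2^T$ has input error at most $\epsilon$ for both collections.

Suppose one output misassigned fewer than $b$ documents for every topic of both collections. It would contain a set estimating the first topic of the first collection, and that set would also correspond to some topic of the second. These two topics would differ in fewer than $2b$ documents. But every topic of one collection differs from every topic of the other in at least $2b$ documents.

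(ii) Take a projective plane of order $s-1$. Each line has $s$ points, each point lies on $s$ lines, and two points lie on exactly one common line. Replace each point by $N$ documents. Make each line a topic, with relevance $s^{-1/2}$ on its documents. Topics have size $sN$, and any two share $N$ documents.

Two documents have similarity 1 if they come from the same point, and $1/s$ otherwise. Exchanging the documents of two points therefore leaves $S$ unchanged. A line through exactly one of the two points becomes a different set that shares $s-1\ge2$ points with it, and such a set is not a line of the original plane. The two families of topics are thus different. ∎
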